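\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A proximal-gradient inertial algorithm with Tikhonov regularization: exact worst-case rates for the velocity, the subgradients and the values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} L\'aszl\'o introduced an inertial proximal-gradient algorithm with two Tikhonov terms. For an inertial sequence of order $k^q$, $\frac12\le q<1$, and a Tikhonov parameter $ck^{-p}$, $p<2q$, he proved strong convergence to the minimum norm minimizer, with the rate $\cO(k^{-p})$ for the values and $o(k^{-p/2})$ for the discrete velocity and the subgradients. We improve all three estimates and prove that the new ones are optimal. Put $P=\min(p,2q)$, $Q=\min(p,q)$ and $\nu=1-Q+P/2$. For every $0<q<1$ and every $p>0$, the iterates converge strongly to the minimum norm minimizer, the values converge at the rate $o(k^{-P})$, the velocity is $\cO(k^{-\nu})$ and the subgradients are $\cO(k^{-\min(P,\nu)})$. A single convex function attains the last two orders. In particular, for $p\ge2q$ the velocity is $\cO(1/k)$, however small $q$ is. We also treat $q=1$ and general parameter sequences, and we show that one of the two Tikhonov terms can be omitted.

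\section{Introduction}

Throughout, $\cH$ is a real Hilbert space and we deal with the problem
\begin{equation}\tag{P}
\inf_{x\in\cH}F(x),\qquad F=f+g.
\end{equation}
The function $f:\cH\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $g:\cH\to\R$ is convex with an $L$-Lipschitz gradient. We suppose that $F$ has a minimizer, denote by $x^*$ the one of minimum norm, and put $F^*=F(x^*)$.

Fix $s\in(0,1/L)$ and $x_0,x_1\in\cH$, and consider for $k\ge1$ the scheme
\begin{equation}\label{G}\tag{G}
\left\{\begin{array}{l}
y_k=x_k+\beta_k(x_k-x_{k-1})-\sigma_kx_k,\\[2pt]
x_{k+1}=\prox_{sf}\big(y_k-s\nabla g(y_k)-s\e_ky_k\big).
\end{array}\right.
\end{equation}
The algorithm of \cite{L} is built from a sequence with
\begin{equation}\label{T}\tag{T}
t_0=1,\qquad t_{k-1}<t_k<\frac{1+\sqrt{1+4t_{k-1}^2}}{2}\quad(k\ge1).
\end{equation}
Under this condition $\alpha_k=(t_{k-1}^2-t_k^2+t_k)/t_{k-1}^2$ lies in $(0,1)$. The algorithm is \eqref{G} with
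\begin{equation}\label{A}\tag{TIREPROG}
\beta_k=\frac{(t_k-1)(t_{k-1}-1)}{t_{k-1}^2}=(1-\alpha_k)\frac{t_{k-1}-1}{t_k},\qquad \sigma_k=\frac{\alpha_k}{t_k}.
\end{equation}
We estimate the values $F(x_k)-F^*$, the discrete velocity $v_k=x_k-x_{k-1}$, and the subgradient that each step produces,
\[
u_{k+1}=\frac{y_k-x_{k+1}}{s}+\nabla g(x_{k+1})-\nabla g(y_k)-\e_ky_k\in\partial F(x_{k+1}).
\]

\subsection{Motivation and related works}

Attouch, Cabot, Chbani and Riahi \cite{ACCR} added the term $s\e_ky_k$ to FISTA \cite{BT} and obtained strong convergence to $x^*$ in an ergodic sense. Convergence of the iterates themselves, together with rates, is the content of \cite[Theorem 4]{L}. That theorem concerns \eqref{A} with a positive nonincreasing null sequence $(\e_k)$ such that $(t_k^2\e_k)$ is eventually increasing and
\begin{equation}\label{old}
\liminf_{k\to\infty}\frac{t_{k-1}^2-t_k^2+t_k}{t_k}>0,\qquad t_k^2\e_k\to+\infty,\qquad \frac{t_k(\e_k-\e_{k+1})}{\e_k}\to0.
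\end{equation}
It gives $x_k\to x^*$, $F(x_k)-F^*=\cO(\e_k)$ and $\|v_k\|+\|u_k\|=o(\sqrt{\e_k})$. For related results on smooth objectives see \cite{KL,AHN}.

Two recent papers treat schemes with one Tikhonov term $ck^{-p}$ and an inertial coefficient close to $1-\alpha k^{-q}$. For $q=1$, $p=2$ and $\alpha>3$, Shehu \cite{S} proves $x_k\to x^*$, $F(x_k)-F^*=o(k^{-2})$ and $\|v_k\|=o(k^{-1})$. Li, He and Xiao \cite{LHX} prove $x_k\to x^*$, $F(x_k)-F^*=o(k^{-p})$ and $\|v_k\|=o(k^{-p/2})$ for these parameters, for $q=1$, $p<2$, $\alpha\ge3$, and for $q<1$, $p\le q+1$. Thus they also bound the velocity by the square root of the Tikhonov parameter.

Better exponents are known in some cases. For an inertial proximal algorithm with $q<1$ and $1<p\le2q$, L\'aszl\'o \cite[Theorem 1.1]{Lprox} obtains
\begin{equation}\label{best}
\|v_k\|+\|u_k\|=\cO\big(k^{-\frac p2-\frac{1-q}{2}}\big).
\end{equation}
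The same velocity exponent appears, for $q=p/2$, in the continuous analysis of \cite{ABCR}. We show that the true exponent in \eqref{best} is $\frac p2+(1-q)$, so the gain over $\frac p2$ is twice the known one. We also find a different formula for $p<q$. To our knowledge, neither these upper bounds nor the matching examples have appeared before.

\subsection{On the parameters and a model result}

Two combinations of the coefficients govern \eqref{G}:
\begin{equation}\label{mugamma}
\mu_k=1-(1-\sigma_k)(1-s\e_k),\qquad \gamma_k=1-\beta_k(1-s\e_k).
\end{equation}
Since $(1-s\e_k)y_k=(1-\mu_k)x_k+(1-\gamma_k)v_k$, the first is the total regularization and the second is the total damping. Take
\begin{equation}\label{power}
t_k=(ak+1)^q,\quad 0<q\le1,\quad 0<a\le\frac1{2q},\qquad \e_k=\frac{c}{k^p},\quad c>0,\quad 0<p\le+\infty,
\end{equation}
where $p=+\infty$ means $\e_k\equiv0$. In the range of the next theorem, $\mu_k$ and $\gamma_k$ have the orders $k^{-P}$ and $k^{-Q}$, where
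\[
P=\min(p,2q),\qquad Q=\min(p,q).
\]
We put $\nu=1-Q+\frac P2$.

\begin{theorem}\label{model}
Consider \eqref{A} with the parameters \eqref{power}. If $(q,a)=(1,\frac12)$, assume that $p<2$.
\begin{enumerate}
\item[(i)] Both $(x_k)$ and $(y_k)$ converge strongly to $x^*$, and $F(x_k)-F^*=o(k^{-P})$.
\item[(ii)] If $Q<1$, then $\|v_k\|=\cO(k^{-\nu})$ and $\|u_k\|=\cO(k^{-\min(P,\nu)})$.
\item[(iii)] If $Q=1$, then $\|v_k\|+\|u_k\|=o(k^{-P/2})$.
\item[(iv)] All these estimates are optimal, for every choice of the parameters. If $Q<1$, there are a problem and starting points for which
\[
\limsup_{k\to\infty}k^{\nu}\|v_k\|>0\quad\text{and}\quad\limsup_{k\to\infty}k^{\min(P,\nu)}\dist(0,\partial F(x_k))>0.
\]
In (i) and (iii), no bound $o(k^{-d})$ can be replaced by $\cO(\rho_kk^{-d})$ with a positive null sequence $(\rho_k)$ that is independent of the problem.
\end{enumerate}
\end{theorem}

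\begin{remark}
For $\frac12\le q<1$ the exponents compare as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
range & velocity and subgradients in \cite{L} & exact, velocity & exact, subgradients\\\hline
$p\le q$ & $p/2$ & $1-p/2$ & $\min(p,1-p/2)$\\
$q\le p<2q$ & $p/2$ & $1-q+p/2$ & $\min(p,1-q+p/2)$\\
$p\ge2q$ & none & $1$ & $1$
\end{tabular}
\end{center}
For example, for the choice $q=0.5$, $p=0.9$ tested in \cite{L}, the exponent $0.45$ becomes $0.95$ for the velocity and $0.9$ for the subgradients. The formula changes at $p=q$ because for $p<q$ the term $s\e_ky_k$ supplies most of the damping.

For $p\ge2q$, convergence of the iterates was left open in \cite{L}. Theorem \ref{model} proves it unless $(q,a)=(1,\frac12)$. For $q=1$, $a<\frac12$ and $p\ge2$, our upper bounds for the values and the velocity are those that \cite{S,LHX} obtain for their algorithms. Finally, the case $p=+\infty$ shows that the term $s\e_ky_k$ is not needed for convergence to $x^*$, although the experiments in \cite{L} suggested that it is.
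\end{remark}

\subsection{The outline of the paper}

Section \ref{sec2} contains two convergence theorems for general parameter sequences. Section \ref{sec3} applies them to \eqref{power} and proves parts (i)--(iii) of Theorem \ref{model}. The examples that prove (iv) are built in Section \ref{sec4}. Auxiliary lemmas are collected in the Appendix.

The letter $C$ denotes a positive constant that may change from line to line. We write $a_k\asymp b_k$ when $a_k/b_k$ eventually lies between two positive constants.

\section{Strong convergence and fast rates}\label{sec2}

If $0\le\beta_k\le1$ and $\sigma_k\ge0$, then $y_k-x_{k+1}=\beta_kv_k-v_{k+1}-\sigma_kx_k$ and $sL<1$ give
\begin{equation}\label{sub}
\|y_k-x_k\|\le\|v_k\|+\sigma_k\|x_k\|,\qquad \|u_{k+1}+\e_ky_k\|\le\frac2s\big(\|v_k\|+\|v_{k+1}\|+\sigma_k\|x_k\|\big).
\end{equation}
So the estimates for $y_k$ and $u_k$ will follow from those for $x_k$ and $v_k$. Our first result weakens the hypotheses of \cite[Theorem 4]{L} and sharpens its estimate for the values.

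\begin{theorem}\label{thmA}
Consider \eqref{A}, where $(t_k)$ satisfies \eqref{T} and $t_k\to+\infty$. Let $(\e_k)$ be a nonnegative nonincreasing null sequence such that, for some $\kappa\in[0,1)$,
\begin{equation}\label{slow}
t_k(\e_{k-1}-\e_k)\le\kappa\e_k+o(t_k^{-2}).
\end{equation}
Assume one of the following:
\begin{enumerate}
\item[(a)] $t_k^2\e_k\to+\infty$, in which case we put $\theta=0$;
\item[(b)] $t_k\alpha_k\to\theta>0$.
\end{enumerate}
Let $\lambda_k=s\e_k+\theta t_k^{-2}$. Then $(x_k)$ and $(y_k)$ converge strongly to $x^*$, and
\[
F(x_k)-F^*=o(\lambda_k),\qquad \|v_k\|+\|u_k\|+\|y_k-x_k\|=o\big(\sqrt{\lambda_k}\big).
\]
\end{theorem}

\begin{proof}
All indices are taken large. Condition \eqref{T} gives $0<t_k^2-t_{k-1}^2<t_k$. Hence $t_k-t_{k-1}<1$, $t_k/t_{k-1}\to1$, $\alpha_k=\cO(1/t_k)$ and $\sum_k1/t_k=+\infty$. In both cases $t_k^{-2}=\cO(\lambda_k)$.

\textbf{I. Lyapunov analysis.} Put
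\[
\varphi_k=2s(F(x_k)-F^*),\qquad \cN(x)=\|x\|^2-\|x^*\|^2,\qquad \eta_k=x_{k-1}+t_{k-1}v_k.
\]
The point $z=(1-1/t_k)x_k+x^*/t_k$ satisfies
\[
t_k(x_{k+1}-z)=\eta_{k+1}-x^*,\qquad t_k(y_k-z)=(1-\alpha_k)\eta_k-x^*.
\]
Apply Lemma \ref{descent} with $G=g+\frac{\e_k}2\|\cdot\|^2$ and $\mu=0$, and bound the value at $z$ by convexity. This gives
\begin{equation}\label{A1}
\varphi_{k+1}+s\e_k\cN(x_{k+1})+\frac{\|\eta_{k+1}-x^*\|^2}{t_k^2}\le\Big(1-\frac1{t_k}\Big)\big(\varphi_k+s\e_k\cN(x_k)\big)+\frac{\|(1-\alpha_k)\eta_k-x^*\|^2}{t_k^2}.
\end{equation}
Since $(1-\alpha_k)/t_k^2=(1-1/t_k)/t_{k-1}^2$, the last term equals
\[
\Big(1-\frac1{t_k}\Big)\frac{\|\eta_k-x^*\|^2-\alpha_k\cN(\eta_k)}{t_{k-1}^2}+\sigma_k^2\|x^*\|^2 .
\]
Moreover $x_{k+1}=(1-1/t_k)x_k+\eta_{k+1}/t_k$, so $\cN(x_{k+1})-\cN(\eta_{k+1})/t_k\le(1-1/t_k)\cN(x_k)$. We add $\theta t_k^{-2}$ times this inequality to \eqref{A1}. For the energy
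\[
E_k=\varphi_k+\lambda_{k-1}\cN(x_k)+\frac{\|\eta_k-x^*\|^2}{t_{k-1}^2}-\frac{\theta\,\cN(\eta_k)}{t_{k-1}^3}
\]
the result reads
\begin{equation}\label{A2}
E_{k+1}\le\Big(1-\frac1{t_k}\Big)\Big[E_k-(\lambda_{k-1}-\lambda_k)\cN(x_k)+\Big(\frac{\theta}{t_{k-1}}-\alpha_k\Big)\frac{\cN(\eta_k)}{t_{k-1}^2}\Big]+\sigma_k^2\|x^*\|^2.
\end{equation}

\textbf{II. The normalized energy.} Let $W_k=E_k/\lambda_{k-1}$ and $Z_k=\|\eta_k-x^*\|^2/(t_{k-1}^2\lambda_{k-1})$. From $|\cN(\eta)|\le2\|\eta-x^*\|^2+\|x^*\|^2$ we get
\begin{equation}\label{A3}
W_k\ge\frac{\varphi_k}{\lambda_{k-1}}+\cN(x_k)+\frac{Z_k}2-o(1).
\end{equation}
In case (b),
\[
t_k(t_{k-1}^{-2}-t_k^{-2})=t_k^{-2}\big(t_k^2/t_{k-1}^2-t_k\alpha_k\big)=(1-\theta+o(1))\,t_k^{-2}.
\]
Together with \eqref{slow}, this shows that in both cases $0\le t_k(\lambda_{k-1}-\lambda_k)\le\kappa'\lambda_k$ for some $\kappa'<1$. Therefore $\lambda_{k-1}/\lambda_k\to1$, and
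\[
\tau_k:=1-\Big(1-\frac1{t_k}\Big)\frac{\lambda_{k-1}}{\lambda_k}\quad\text{satisfies}\quad\frac{1-\kappa'}{t_k}\le\tau_k\le\frac1{t_k}.
\]
Divide \eqref{A2} by $\lambda_k$. The term containing $\cN(\eta_k)$ is then at most $\alpha_k\|x^*\|^2/(t_{k-1}^2\lambda_k)=o(1/t_k)$ in case (a), and at most $o(1/t_k)(1+Z_k)$ in case (b). Also $\sigma_k^2/\lambda_k=\cO(t_k^{-2})$. With $n_k=\max(0,-\cN(x_k))\le\|x^*\|^2$ we arrive at
\begin{equation}\label{A4}
W_{k+1}\le(1-\tau_k)W_k+\frac{\tau_k\,n_k}{1-\kappa'}+o(\tau_k)(1+Z_k).
\end{equation}

\textbf{III. Strong convergence and rates.} By \eqref{A3} there is $C_0$ with $W_k+C_0\ge1+Z_k/2$. Then \eqref{A4} gives
\[
W_{k+1}+C_0\le(1-\tau_k/2)(W_k+C_0)+C\tau_k,
\]
so $(W_k)$ is bounded by Lemma \ref{scalar}. By \eqref{A3}, the sequences $(x_k)$ and $(Z_k)$ are bounded and $\varphi_k\to0$. Thus every weak sequential cluster point of $(x_k)$ minimizes $F$. It follows that $\liminf\|x_k\|\ge\|x^*\|$, that is, $n_k\to0$.

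Now \eqref{A4} and Lemma \ref{scalar} yield $\limsup W_k\le0$. Returning to \eqref{A3}, we find that $\varphi_k/\lambda_{k-1}$, $\cN(x_k)$ and $Z_k$ all tend to $0$. Hence $x^*$ is the only weak sequential cluster point and $\|x_k\|\to\|x^*\|$, so $x_k\to x^*$ strongly. Finally,
\[
\|v_k\|=\frac{\|\eta_k-x_{k-1}\|}{t_{k-1}}\le\sqrt{\lambda_{k-1}Z_k}+\frac{\|x_{k-1}-x^*\|}{t_{k-1}}=o\big(\sqrt{\lambda_k}\big).
\]
Since $\sigma_k+\e_k=\cO(\lambda_k)$, the remaining claims follow from \eqref{sub}.
\end{proof}

\begin{remark}
The last two conditions in \eqref{old} imply (a) and \eqref{slow}. The first condition in \eqref{old} and the monotonicity of $(t_k^2\e_k)$ are therefore superfluous. The sequence $(\eta_k)$ is the one used in \cite{L}. Step III uses the recursion twice, with weak lower semicontinuity in between; this device appears in \cite{LHX,S}, and in \cite{CPS} for first order flows. What we add is the pair of terms with $\theta$ in $E_k$, which turns $\sigma_kx_k$ from an error into a source of regularization.
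\end{remark}

The faster rates need a different argument. We absorb both Tikhonov terms exactly into a strongly convex objective that varies slowly. We then combine a contraction with a bound on the drift of the objective, as is usual in time-varying optimization (see \cite{MBD}). Comparison with a path of regularized minimizers goes back to \cite{AC} and is used in \cite{ABCR,Lprox,L}. The gain here comes from bounding the effect of the drift by a multiple of the square root of the energy.

\begin{theorem}\label{thmB}
Consider \eqref{G} with nonnegative null sequences $(\sigma_k)$, $(\e_k)$, and assume that $\mu_k>0$ and $0\le\beta_k\le1-\sigma_k$ for large $k$. Let $(\tau_k)$ and $(r_k)$ be positive sequences such that $r_k\to0$ and, for large $k$,
\begin{gather}
\tau_k\le\frac14\min\Big(\gamma_k,\frac{\mu_k}{\gamma_k}\Big),\qquad \frac{\tau_{k+1}}{\tau_k}=1+o(\tau_k),\qquad \frac{r_{k+1}}{r_k}=1+o(\tau_k),\label{B0}\\
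\delta_k:=|\mu_{k+1}-\mu_k|+|\sigma_{k+1}-\sigma_k|=\cO(\mu_k\tau_kr_k).\label{B00}
\end{gather}
Then $(x_k)$ and $(y_k)$ converge strongly to $x^*$, and
\[
F(x_k)-F^*=o(\mu_k),\qquad\|v_k\|=\cO\big(r_k\sqrt{\mu_k}\big),\qquad\|u_k\|=\cO\big(\mu_k+r_k\sqrt{\mu_k}\big).
\]
\end{theorem}

\begin{proof}
Again all indices are large. We have $\max(\sigma_k,s\e_k)\le\mu_k\le\gamma_k\le1$ and $\mu_k\to0$. Moreover $\tau_k\le\sqrt{\mu_k}/4$ by \eqref{B0}, and $\mu_{k+1}/\mu_k=1+o(\tau_k)$ by \eqref{B00}.

\textbf{I. A reformulation.} Define
\[
G_k(x)=\frac{g((1-\sigma_k)x)}{1-\sigma_k}+\frac{\mu_k}{2s}\|x\|^2,\qquad\Phi_k=f+G_k,\qquad b_k=\frac{\beta_k}{1-\sigma_k}\in[0,1].
\]
For $w_k=x_k+b_kv_k$ we have $y_k=(1-\sigma_k)w_k$, so \eqref{G} becomes
\[
x_{k+1}=\prox_{sf}\big(w_k-s\nabla G_k(w_k)\big).
\]
The function $G_k$ is $(\mu_k/s)$-strongly convex, and its gradient is Lipschitz with constant $L+\mu_k/s\le1/s$. Let $z_k$ be the minimizer of $\Phi_k$, and put
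\[
\Gamma_k(x)=2s\big(\Phi_k(x)-\Phi_k(z_k)\big)\ge\mu_k\|x-z_k\|^2.
\]

We claim that $z_k\to x^*$. Let $\bar x_k$ minimize $F+\frac{\mu_k}{2s}\|\cdot\|^2$. It is classical that $\|\bar x_k\|\le\|x^*\|$, that $\bar x_k\to x^*$, and that $\nabla g$ is $(1/L)$-cocoercive; see \cite{BC}. Put $d=\nabla g((1-\sigma_k)z_k)-\nabla g(\bar x_k)$. The two optimality conditions and the monotonicity of $\partial f$ give $\frac{\mu_k}s\|z_k-\bar x_k\|^2\le-\la d,z_k-\bar x_k\ra$. Hence
\begin{align*}
(1-\sigma_k)\frac{\mu_k}s\|z_k-\bar x_k\|^2&\le-\la d,(1-\sigma_k)z_k-\bar x_k\ra-\sigma_k\la d,\bar x_k\ra\\
&\le-\frac{\|d\|^2}L+\sigma_k\|d\|\,\|x^*\|\le\frac L4\sigma_k^2\|x^*\|^2.
\end{align*}
Since $\sigma_k\le\mu_k\to0$, the claim follows.

\textbf{II. Contraction for a fixed objective.} Let
\[
e_k=x_k-z_k,\qquad\pi_k=(1-\tau_k)v_k+\tau_ke_k,\qquad E_k=\Gamma_k(x_k)+\|\pi_k\|^2.
\]
We show that
\begin{equation}\label{B1}
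\Gamma_k(x_{k+1})+\|v_{k+1}+\tau_ke_k\|^2\le(1-\tau_k)E_k.
\end{equation}
Drop the index $k$ from $\tau,\mu,\gamma,b,e,\pi$. Apply Lemma \ref{descent} with $y=w_k$ and $z=x_k-\tau e$, and bound $\Gamma_k(z)$ by strong convexity:
\begin{equation}\label{B2}
\Gamma_k(x_{k+1})+\|v_{k+1}+\tau e\|^2\le(1-\tau)\Gamma_k(x_k)-\mu\tau(1-\tau)\|e\|^2+(1-\mu)\|bv_k+\tau e\|^2.
\end{equation}
With $\vartheta=b/(1-\tau)$ we have $bv_k+\tau e=\vartheta\pi+(1-\vartheta)\tau e$. By the Cauchy--Schwarz inequality,
\[
\|bv_k+\tau e\|^2\le\big(\vartheta+|1-\vartheta|\big)\big(\vartheta\|\pi\|^2+|1-\vartheta|\tau^2\|e\|^2\big).
\]
Here $\vartheta+|1-\vartheta|\le\max(1,\vartheta^2)\le(1-\tau)^{-2}$. Further, $(1-\mu)b=1-\gamma$. So both $1-b$ and $\tau$ lie in $[0,\gamma]$, and $|1-\vartheta|\le\gamma/(1-\tau)$. Consequently
\[
(1-\mu)\|bv_k+\tau e\|^2\le\frac{(1-\gamma)\|\pi\|^2+\gamma\tau^2\|e\|^2}{(1-\tau)^3}\le(1-\tau)\|\pi\|^2+\mu\tau(1-\tau)\|e\|^2,
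\]
because $1-\gamma\le1-4\tau\le(1-\tau)^4$ and $\gamma\tau\le\mu/4\le\mu(1-\tau)^4$. Inserting this into \eqref{B2} proves \eqref{B1}.

\textbf{III. The drift.} Put $A_k=\sqrt{E_k/\mu_k}$. By the definition of $E_k$ and by \eqref{B1}, each of $\|e_k\|$, $\|x_{k+1}-z_k\|$ and $\|v_{k+1}+\tau_ke_k\|/\sqrt{\mu_k}$ is at most $A_k$. Since $sL<1$,
\begin{equation}\label{B3}
s\|\nabla G_{k+1}(x)-\nabla G_k(x)\|\le\delta_k\|x\|\qquad(x\in\cH).
\end{equation}
Strong monotonicity of $\partial\Phi_{k+1}$ therefore gives $\|z_{k+1}-z_k\|\le\delta_k\|z_k\|/\mu_{k+1}\le C\tau_kr_k$. In particular, $d_k:=\|x_{k+1}-z_{k+1}\|\le A_k+C\tau_kr_k$. Using $\Phi_k(z_{k+1})\ge\Phi_k(z_k)$, and \eqref{B3} on the segment from $z_{k+1}$ to $x_{k+1}$, we obtain
\[
\Gamma_{k+1}(x_{k+1})\le\Gamma_k(x_{k+1})+2\delta_k(\|z_{k+1}\|+d_k)d_k\le\Gamma_k(x_{k+1})+C\mu_k\tau_kr_k\big(A_k^2+A_k+\tau_kr_k\big).
\]
Next, $\pi_{k+1}=v_{k+1}+\tau_ke_k+(\tau_{k+1}-\tau_k)e_k+\tau_{k+1}(z_k-z_{k+1})$. As $\tau_k\le\sqrt{\mu_k}$, this gives
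\[
\|\pi_{k+1}\|\le\|v_{k+1}+\tau_ke_k\|+\sqrt{\mu_k}\,\big(o(\tau_k)A_k+C\tau_kr_k\big).
\]
We square the last inequality, add the preceding one, and use \eqref{B1}, $r_k\to0$ and Young's inequality:
\[
\frac{E_{k+1}}{\mu_k}\le\big(1-\tau_k+o(\tau_k)\big)A_k^2+C\tau_kr_kA_k+C\tau_k^2r_k^2\le\Big(1-\frac{3\tau_k}4\Big)A_k^2+C\tau_kr_k^2.
\]
Both $\mu_{k+1}/\mu_k$ and $r_{k+1}/r_k$ are $1+o(\tau_k)$. So $B_k=A_k^2/r_k^2$ satisfies $B_{k+1}\le(1-\tau_k/2)B_k+C\tau_k\le\max(B_k,2C)$. Therefore
\begin{equation}\label{B4}
E_k=\cO(\mu_kr_k^2).
\end{equation}

\textbf{IV. Strong convergence and rates.} By \eqref{B4}, $\|e_k\|=\cO(r_k)$, so $x_k\to x^*$. Also
\[
(1-\tau_k)\|v_k\|\le\|\pi_k\|+\tau_k\|e_k\|=\cO\big(r_k\sqrt{\mu_k}\big).
\]
The claims on $y_k$ and $u_k$ follow from \eqref{sub}. Finally, $\|\nabla(G_k-g)(x)\|\le2\mu_k\|x\|/s$ and $\Phi_k(z_k)\le\Phi_k(x^*)$, whence
\[
F(x_k)-F^*\le\Phi_k(x_k)-\Phi_k(x^*)+C\mu_k\|x_k-x^*\|\le\frac{E_k}{2s}+o(\mu_k)=o(\mu_k).\qedhere
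\]
\end{proof}

\section{Particular choices of $t_k$ and $\e_k$}\label{sec3}

We now take the parameters of Theorem \ref{model}. By the mean value theorem, for some $x\in(k-1,k)$,
\[
0<t_k^2-t_{k-1}^2=2qa(ax+1)^{2q-1}\le(ax+1)^q<t_k,
\]
so \eqref{T} holds. It follows that $0\le\beta_k\le1-\alpha_k\le1-\sigma_k$ and $\mu_k\ge\sigma_k>0$ for all $k\ge1$. Next,
\begin{align*}
\alpha_k&=1-\frac{t_k^2}{t_{k-1}^2}\Big(1-\frac1{t_k}\Big)=\frac1{t_k}-\frac{2q}k+\cO(k^{-1-q}),\\
\beta_k&=\frac{t_k}{t_{k-1}}\Big(1-\frac1{t_k}\Big)\Big(1-\frac1{t_{k-1}}\Big)=1-\frac2{t_k}+\frac qk+\cO(k^{-2q}).
\end{align*}
Thus $\big(t_k\alpha_k,\,t_k(1-\beta_k)\big)$ tends to $(1,2)$ if $q<1$, and to $(1-2a,2-a)$ if $q=1$. By \eqref{mugamma}, $k^P\mu_k$ and $k^Q\gamma_k$ have positive finite limits. For large real $k$, each of $\sigma_k,\mu_k,\gamma_k$ is a convergent power series in $k^{-1},k^{-q},k^{-p}$, which can be differentiated term by term. Hence $\sigma_{k+1}-\sigma_k=\cO(k^{-2q-1})$, and the following condition holds:
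\begin{equation}\label{R}\tag{R}
\begin{gathered}
0<Q\le1,\qquad Q\le P\le2Q,\qquad\mu_k>0\ \text{ for all }k\ge1,\\
\mu_k\asymp k^{-P},\qquad\mu_k-\mu_{k+1}\asymp k^{-P-1},\qquad\gamma_k\asymp k^{-Q},\qquad\gamma_{k+1}-\gamma_k=\cO(k^{-Q-1}).
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{model} (i)--(iii)]
We check the hypotheses of Theorem \ref{thmA}. If $(q,a)\ne(1,\frac12)$, then (b) holds. Otherwise $p<2$ and (a) holds. In either case $\lambda_k\asymp k^{-P}$.

Condition \eqref{slow} is trivial for $p=+\infty$. For finite $p$ we have $t_k(\e_{k-1}-\e_k)=(p+o(1))\frac{t_k}k\e_k$. This is $o(\e_k)$ if $q<1$. If $q=1$ and $p\le2$, it is $(ap+o(1))\e_k$ with $ap<1$. If $q=1$ and $p>2$, it is $o(t_k^{-2})$. So \eqref{slow} holds, and Theorem \ref{thmA} gives (i) and (iii).

Now let $Q<1$. Take $r_k=k^{Q-1}$ and $\tau_k=\tau k^{-Q}$ with a small constant $\tau>0$. The first condition in \eqref{B0} holds because $P\le2Q$, and the other two hold because $1/k=o(\tau_k)$. Condition \eqref{B00} holds because $\delta_k=\cO(k^{-P-1})$. Since $r_k\sqrt{\mu_k}\asymp k^{-\nu}$, Theorem \ref{thmB} gives (ii).
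\end{proof}

\begin{remark}
If $p<\min(2q,\nu)$, then (ii) and \eqref{sub} show that $u_k/\e_k\to-x^*$. In this range $\|u_k\|$ has the exact order $k^{-p}$ on every problem with $x^*\ne0$.
\end{remark}

\begin{remark}
The proximal algorithm of \cite{Lprox} with unit stepsize is \eqref{G} with $g=0$, $s=1$, $\e_k=0$, $\beta_k=1-\alpha k^{-q}$ and $\sigma_k=ck^{-p}$. For $q<1$ and $q<p\le2q$ it satisfies \eqref{R} with $P=p$ and $Q=q$, and Theorem \ref{thmB} applies as above. For $1<p\le2q$ this improves \eqref{best} to $\|v_k\|+\|u_k\|=\cO(k^{-\frac p2-(1-q)})$. By the next theorem, this order is attained.
\end{remark}

\section{Worst-case examples}\label{sec4}

Part (iv) of Theorem \ref{model} is a special case of the following result.

\begin{theorem}\label{thmC}
Let the coefficients of \eqref{G} satisfy \eqref{R}, let $\nu=1-Q+P/2$, and let $(\rho_k)$ be a positive null sequence. Each statement below holds for $g=0$, some Lipschitz convex function $f$ on a separable Hilbert space that attains its minimum, and some $x_0=x_1$.
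\begin{enumerate}
\item[(a)] If $Q<1$, then $\limsup k^\nu\|v_k\|>0$ and $\limsup k^{\min(P,\nu)}\dist(0,\partial f(x_k))>0$.
\item[(b)] If $Q=1$, then $\limsup k^{P/2}\|v_k\|/\rho_k=\limsup k^{P/2}\dist(0,\partial f(x_k))/\rho_k=+\infty$.
\item[(c)] $\limsup k^P(f(x_k)-\min f)/\rho_k=+\infty$.
\end{enumerate}
\end{theorem}

We prescribe the iterates and then find $f$ by convex interpolation. Write $\Delta x_k=x_{k+1}-x_k$ and
\[
(\cL x)_{k+1}=-\Delta^2x_{k-1}-\gamma_k\Delta x_{k-1}-\mu_kx_k\qquad(k\ge1).
\]
For $g=0$, a sequence is generated by \eqref{G} exactly when $(\cL x)_k\in s\,\partial f(x_k)$ for all $k\ge2$. For two sequences $x,U$ and $i,j\ge2$, define
\begin{equation}\label{D}
D[x,U](i,j)=\sgn(j-i)\sum_{k=\min(i,j)}^{\max(i,j)-1}\Big\la\frac{U_k+U_{k+1}}2-U_i,\ \Delta x_k\Big\ra.
\end{equation}
This expression is linear in $U$ and additive over orthogonal components. By Lemma \ref{interp}, our task is to ensure that $D[x,\cL x]\ge0$.

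The sequence will have three kinds of components. A slow coordinate contributes positively to $D$. This leaves room for an oscillation with speed of order $k^{-\nu}$. The oscillation in turn leaves room for a coordinate that stops abruptly, which forces a large subgradient.

\begin{proof}
\textbf{I. The slow coordinate.} Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,-3]$, is constant on $[3,\infty)$, and has $\chi'=1$ on $[-2,2]$. Take integers $N_\ell$ and real numbers $M_\ell,b_\ell$, for $\ell\ge1$, with
\begin{equation}\label{C0}
N_{\ell+1}\ge4N_\ell,\qquad\frac{N_\ell^Q}{10}\le M_\ell\le\frac{N_\ell}{10},\qquad0<b_\ell\le\bar b,\qquad\sum_\ell\frac{b_\ell M_\ell}{N_\ell}<+\infty.
\end{equation}
Here $\bar b$ is small and $N_1$ is large. The constants below do not depend on $\ell$ or on the choice of these sequences. Put
\[
\xi_k=1+\sum_\ell\frac{b_\ell M_\ell}{N_\ell}\,\chi\Big(\frac{k-N_\ell}{M_\ell}\Big).
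\]
This sequence is nondecreasing and convergent, and
\[
\Delta(\cL\xi)_k=(\mu_{k-1}-\mu_k)\xi_{k-1}-\mu_k\Delta\xi_{k-1}-(\gamma_k\Delta\xi_{k-1}-\gamma_{k-1}\Delta\xi_{k-2})-\Delta^3\xi_{k-2}.
\]
By \eqref{R} we can fix $K\ge2$ and $c_0>0$ such that $\mu_{k-1}-\mu_k\ge2c_0k^{-P-1}$ for $k\ge K$, and $\mu_{K-1}=\min_{1\le k<K}\mu_k$. We take $N_1\ge4K$, so that $\xi_k=1$ for $k\le K$.

The last three terms in the formula for $\Delta(\cL\xi)_k$ vanish unless $|k-N_\ell|\le3M_\ell+3$ for some $\ell$. There $\Delta^j\xi=\cO(b_\ell M_\ell^{1-j}/N_\ell)$ for $j=1,2,3$, so these terms are $\cO(b_\ell k^{-P-1}+b_\ell k^{-2Q-1})=\cO(\bar b\,k^{-P-1})$. For small $\bar b$ we conclude that
\[
\Delta(\cL\xi)_k\ge c_0k^{-P-1}\qquad(k\ge K).
\]
Let $J_\ell$ be the set of integers in $[N_\ell-2M_\ell,N_\ell+2M_\ell]$, and let $i_\ell$ denote the point of $J_\ell$ nearest to $i$. Between consecutive points of $J_\ell$ we have $\Delta\xi_k=b_\ell/N_\ell$. For $i,j\ge K$, all terms of the double sum in Lemma \ref{interp}(iii) are nonnegative. Keeping those whose two increments lie in the same $J_\ell$, we obtain, with some $c_1>0$,
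\begin{equation}\label{C1}
D[\xi,\cL\xi](i,j)\ge c_1\sum_\ell b_\ell N_\ell^{-P-2}(i_\ell-j_\ell)^2.
\end{equation}
This extends to all $i,j\ge2$. Indeed, for $j<K$ we have $D(i,j)=D(i,K)$, and for $i<K$ we have
\[
D(i,j)=D(K,j)+(\mu_{i-1}-\mu_{K-1})(\xi_j-1)\ge D(K,j).
\]

\textbf{II. The oscillation.} In Steps II--IV we take $M_\ell=N_\ell^Q/10$. Fix $\ell$ and omit it from the notation. Let $m=\kappa_0N^{P/2}$, with a constant $\kappa_0>0$ so small that $m\le M/4$ and $m^2\mu_k\le\frac12$ on $J$. We take $N_1$ so large that $m\ge10$. For $N/2\le k\le2N$, condition \eqref{R} gives
\begin{equation}\label{C2}
\mu_k=\cO\Big(\frac1{m^2}\Big),\quad\Delta\mu_k=\cO\Big(\frac1{m^2N}\Big),\quad0\le\gamma_k=\cO\Big(\frac1M\Big),\quad\Delta\gamma_k=\cO\Big(\frac1{MN}\Big),\quad\frac1{m^2}=\cO\Big(\frac1M\Big).
\end{equation}
The last relation uses $P\ge Q$. Let $V>0$ be a number to be chosen in Step IV; no constant depends on it.

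Fix a smooth function $\zeta:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define $\Psi:\R\to L^2(\R)$ by $\Psi(x)(y)=(2/\pi)^{1/4}e^{-(y-x)^2}$. Every derivative of $\Psi$ is bounded, and $\la\Psi(x),\Psi(x')\ra=e^{-(x-x')^2/2}$. Put
\[
w(x)=Vm\,\zeta\Big(\frac{x-N}M\Big)\Psi\Big(\frac{x-N}m\Big),\qquad w_k=w(k),\qquad\zeta_k=\zeta\Big(\frac{k-N}M\Big).
\]
Then $\|w^{(j)}\|=\cO(Vm^{1-j})$ for $0\le j\le4$, and $\|\Delta w_k\|\le CV(\zeta_k+m/M)$. For distinct $i,j\in J$ write
\[
n=|i-j|,\qquad X=\min\Big(1,\frac nm\Big),\qquad Y=\frac nM,\qquad\bar\zeta=\max_{\min(i,j)\le k\le\max(i,j)}\zeta_k.
\]
We claim that
\begin{equation}\label{C3}
D[w,\cL w](i,j)\ge V^2\Big(\frac{\bar\zeta^2X^2}{12}-C_1Y^2\Big).
\end{equation}
To prove this, decompose
\[
(\cL w)_k=U_k-\mu_kw_k+R_k,\qquad U_k=-\frac Vm\,\zeta_k\Psi''\Big(\frac{k-N}m\Big).
\]

\emph{The term $U$.} With $h=n/m$ we have $\la U_i,w_j\ra=V^2\zeta_i\zeta_j(1-h^2)e^{-h^2/2}$, which is symmetric in $i$ and $j$. Hence the sum \eqref{D} telescopes, and
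\begin{equation}\label{C4}
D[w,U](i,j)=V^2\Big(\frac{\zeta_i^2+\zeta_j^2}2-\zeta_i\zeta_j(1-h^2)e^{-h^2/2}\Big)\ge\frac{\|w_i-w_j\|^2}{2m^2}.
\end{equation}

\emph{The term $\mu w$.} From $\mu_kw_k+\mu_{k+1}w_{k+1}=\frac12(\mu_k+\mu_{k+1})(w_k+w_{k+1})+\frac12\Delta\mu_k\Delta w_k$ we get, summing over the same $k$ as in \eqref{D},
\begin{align*}
D[w,\mu w](i,j)={}&\frac{\mu_i}2\|w_i-w_j\|^2\\
&+\frac{\sgn(j-i)}4\sum_k\Big[(\mu_k+\mu_{k+1}-2\mu_i)\big(\|w_{k+1}\|^2-\|w_k\|^2\big)+\Delta\mu_k\|\Delta w_k\|^2\Big].
\end{align*}
Since $\|w_k\|=Vm\zeta_k$, the first products in the bracket add up to $\cO(V^2n^2/(NM))=\cO(V^2Y^2)$. Since $X\ge1/m$, the second ones add up to $\cO\big(V^2(\bar\zeta+m/M)XY\big)$. Using $mX/M\le Y$ and $m^2\mu_i\le\frac12$, we find
\begin{equation}\label{C5}
D[w,\mu w](i,j)\le\frac{\|w_i-w_j\|^2}{4m^2}+CV^2(\bar\zeta XY+Y^2).
\end{equation}

\emph{The remainder.} We have
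\[
R_k=\big(w''(k)-\Delta^2w_{k-2}\big)-\big(w''(k)+U_k\big)-\gamma_{k-1}\Delta w_{k-2}+\mu_k\Delta w_{k-1}+(\Delta\mu_{k-1})w_{k-1}.
\]
The second bracket consists of the terms of $w''$ in which $\zeta$ is differentiated. By Taylor's formula and \eqref{C2}, the five summands have the orders $V/m^2$, $V/M$, $V/M$, $V/m^2$ and $V/(mN)$. Applying $\Delta$ improves each of the first four bounds by a factor $1/m$, and the fifth is already $\cO(V/(mM))$. Thus $\|R_k\|=\cO(V/M)$ and $\|\Delta R_k\|=\cO(V/(mM))$. Lemma \ref{interp}(ii) gives
\begin{equation}\label{C6}
|D[w,R](i,j)|\le CV^2(\bar\zeta+m/M)XY\le CV^2(\bar\zeta XY+Y^2).
\end{equation}

Finally, $\zeta_i$ and $\zeta_j$ lie in $[\bar\zeta-CY,\bar\zeta]$, and $1-e^{-h^2/2}\ge X^2/3$. Therefore
\[
\frac{\|w_i-w_j\|^2}{4m^2}\ge\frac{V^2}2\zeta_i\zeta_j\big(1-e^{-h^2/2}\big)\ge\frac{V^2}6\big(\bar\zeta^2-C\bar\zeta Y\big)X^2.
\]
With \eqref{C4}--\eqref{C6} this yields $D[w,\cL w](i,j)\ge V^2(\bar\zeta^2X^2/6-C\bar\zeta XY-CY^2)$. Young's inequality gives \eqref{C3}.

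\textbf{III. The abrupt stop.} Let $\psi(x)=\zeta(x)\min(1+x,1)$. This function takes values in $[0,1]$ and is smooth on $(-\infty,0]$ and on $[0,\infty)$. For a small constant $\kappa_1>0$, put $V_1=\kappa_1V$ and
\[
\omega_k=V_1m\,\psi\Big(\frac{k-N}m\Big).
\]
For $|k-N|\le m/2$ we have $\omega_k=V_1(m+\min(k-N,0))$. So $\omega$ equals its maximum on $[N,N+m/2]$, and
\begin{equation}\label{C7}
(\cL\omega)_{k+1}=V_1\big(\mathbf 1_{k=N}-\gamma_k\mathbf 1_{k\le N}\big)-\mu_k\omega_k\qquad(|k-N|\le m/2-1).
\end{equation}
Write $\cL\omega=V_1I+V_1\gamma_NS+Z$, where $I_k=\mathbf 1_{k=N+1}$ and $S_k=\mathbf 1_{k\ge N+2}$. We treat the three parts in turn.

Since $\Delta\omega_N=\Delta\omega_{N+1}=0$, we have $D[\omega,I](i,j)=I_i(\omega_i-\omega_j)\ge0$.

Next, $D[\omega,S](i,j)=0$ if $S_i=S_j$. If $j\le N+1<i$, it equals $\omega_{N+1}-\omega_j\ge0$. If $i\le N+1<j$, it equals $\omega_j-\omega_{N+1}\ge-V_1m$, and it vanishes unless $j>N+m/2$, which forces $X\ge1/4$. In all cases $V_1\gamma_ND[\omega,S](i,j)\ge-CV_1^2X^2$.

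In the range of \eqref{C7}, $Z_{k+1}=-V_1\gamma_{\min(k,N)}-\mu_k\omega_k$. We use this formula near $N$, the smoothness of $\psi$ elsewhere, and \eqref{C2}. They give $Z_k=\cO(V_1/m)$ and $\Delta Z_k=\cO(V_1/m^2)$ on $J$. Hence $|D[\omega,Z](i,j)|\le CV_1^2X^2$. For $n\le m$ this follows from Lemma \ref{interp}(ii), and for $n>m$ from \eqref{D} and $\sum_k|\Delta\omega_k|=\cO(V_1m)$.

Altogether, $D[\omega,\cL\omega](i,j)\ge-C\kappa_1^2V^2X^2$. The left-hand side vanishes unless some $\Delta\omega_k$ in \eqref{D} is nonzero. Such a $k$ satisfies $|k-N|\le m+1\le M/2$, and then $\bar\zeta=1$. Fix $\kappa_1$ with $C\kappa_1^2\le\frac1{12}$. By \eqref{C3},
\begin{equation}\label{C8}
D[w,\cL w](i,j)+D[\omega,\cL\omega](i,j)\ge-C_1V^2\frac{(i-j)^2}{M^2}\qquad(i,j\in J).
\end{equation}

\textbf{IV. Proof of (a) and (b).} We restore the index $\ell$, writing $V^{(\ell)}$ for $V$, and choose
\[
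V^{(\ell)}=\Big(\frac{c_1b_\ell}{C_1+1}\Big)^{1/2}M_\ell N_\ell^{-P/2-1}\asymp\sqrt{b_\ell}\,N_\ell^{-\nu}.
\]
In $\cH=\R\oplus\bigoplus_\ell\big(L^2(\R)\oplus\R\big)$ consider the points $x_k=\big(\xi_k,(w_k^\ell,\omega_k^\ell)_\ell\big)$. Note that $x_0=x_1$. The sequences $w^\ell,\omega^\ell,\cL w^\ell,\cL\omega^\ell$ vanish outside $J_\ell$ and at its endpoints. So their contribution to $D$ at $(i,j)$ equals their contribution at $(i_\ell,j_\ell)$. By \eqref{C1} and \eqref{C8},
\begin{equation}\label{C9}
D[x,\cL x](i,j)\ge\sum_\ell\Big(\frac{V^{(\ell)}}{M_\ell}\Big)^2(i_\ell-j_\ell)^2\ge0\qquad(i,j\ge2).
\end{equation}
By \eqref{C0}, $V^{(\ell)}m_\ell=\cO(\sqrt{b_\ell}\,M_\ell/N_\ell)\to0$. Hence $(x_k)$ converges to some $x_\infty$, and $(\cL x)_k\to0$. Lemma \ref{interp}(i) provides a Lipschitz convex $f$ with $(\cL x)_k\in s\,\partial f(x_k)$ for all $k\ge2$. Thus $(x_k)$ is generated by \eqref{G}. Since the graph of $\partial f$ is closed, $x_\infty$ minimizes $f$.

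Let $N=N_\ell$ and $j=N+1$. Every $i\ne j$ has $i_\ell\ne j$, so \eqref{C9} gives $\inf_{i\ne j}D[x,\cL x](i,j)>0$. By Lemma \ref{interp}(i), the only element of $s\,\partial f(x_j)$ is $(\cL x)_j$. Its first coordinate is $-\gamma_Nb_\ell/N-\mu_N\xi_N\le-\mu_N$. By \eqref{C7}, its $\omega^\ell$-coordinate is $\kappa_1V^{(\ell)}(1-\gamma_N-\mu_Nm_\ell)$, and the bracket tends to $1$. Moreover $\omega_N^\ell-\omega_{N-1}^\ell=\kappa_1V^{(\ell)}$. So there is $c_2>0$ such that, for large $\ell$,
\[
\|v_{N_\ell}\|\ge c_2\sqrt{b_\ell}\,N_\ell^{-\nu},\qquad\dist\big(0,\partial f(x_{N_\ell+1})\big)\ge c_2\big(N_\ell^{-P}+\sqrt{b_\ell}\,N_\ell^{-\nu}\big).
\]
If $Q<1$, then $\sum_\ell N_\ell^{Q-1}<+\infty$, so \eqref{C0} allows $b_\ell\equiv\bar b$. This proves (a). If $Q=1$, then $\nu=P/2$. Take $b_\ell=2^{-\ell}\bar b$, and take $N_\ell$ so large that $\rho_k\le4^{-\ell}$ for $k\ge N_\ell$. This proves (b).

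\textbf{V. Proof of (c).} Take $\cH=\R$, $x_k=\xi_k$ and $M_\ell=N_\ell/10$, with $b_\ell$ and $N_\ell$ as in the proof of (b). By \eqref{C1} and Lemma \ref{interp}(i), the sequence is generated by \eqref{G} for a Lipschitz convex $f$, which is minimized at $\lim\xi_k$. Let $N=N_\ell$ and $j=N+\lfloor M_\ell\rfloor$. Then $(\cL\xi)_j\le-\mu_{j-1}$, and the subgradient inequality at $\xi_j$ gives
\[
s\big(f(\xi_N)-\min f\big)\ge s\big(f(\xi_N)-f(\xi_j)\big)\ge\mu_{j-1}(\xi_j-\xi_N)=\mu_{j-1}\frac{b_\ell\lfloor M_\ell\rfloor}N\asymp2^{-\ell}N^{-P}.
\]
Since $\rho_N\le4^{-\ell}$, statement (c) follows.
\end{proof}

\section{Conclusions, perspectives}

The worst-case behaviour of \eqref{A} with the parameters of Theorem \ref{model} is determined by the total regularization $\mu_k$ and the total damping $\gamma_k$. The values are $o(\mu_k)$, and no better estimate holds in general. When $k\gamma_k\to+\infty$, the velocity has the exact worst-case order $\sqrt{\mu_k}/(k\gamma_k)$, and the subgradients have the exact worst-case order $\mu_k+\sqrt{\mu_k}/(k\gamma_k)$. For a given $(q,a)\ne(1,\frac12)$, no choice of $p$ gives better worst-case orders than $\e_k\equiv0$.

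We have not treated the case $(q,a)=(1,\frac12)$, $p\ge2$. Also, our examples for the velocity and the subgradients are nonsmooth and infinite dimensional. We do not know whether the same orders are attained in a fixed finite dimension.

\appendix
\section{The descent inequality and a scalar recursion}

The first lemma is the well-known strongly convex form of \cite[Lemma 2.3]{BT}.

\begin{lemma}\label{descent}
Let $G:\cH\to\R$ have a $(1/s)$-Lipschitz gradient, and let $G-\frac\mu{2s}\|\cdot\|^2$ be convex for some $\mu\ge0$. Put $\Phi=f+G$ and $x^+=\prox_{sf}(y-s\nabla G(y))$. Then, for every $z$ in the domain of $f$,
\[
2s\big(\Phi(x^+)-\Phi(z)\big)+\|x^+-z\|^2\le(1-\mu)\|y-z\|^2.
\]
\end{lemma}

\begin{proof}
Add the three inequalities
\begin{align*}
G(x^+)&\le G(y)+\la\nabla G(y),x^+-y\ra+\tfrac1{2s}\|x^+-y\|^2,\\
G(y)&\le G(z)+\la\nabla G(y),y-z\ra-\tfrac\mu{2s}\|y-z\|^2,\\
f(x^+)&\le f(z)+\big\la\tfrac1s(y-x^+)-\nabla G(y),x^+-z\big\ra,
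\end{align*}
and use $\|x^+-y\|^2+2\la y-x^+,x^+-z\ra=\|y-z\|^2-\|x^+-z\|^2$.
\end{proof}

The next fact is also standard.

\begin{lemma}\label{scalar}
Let $\tau_k\in(0,1]$ with $\sum_k\tau_k=+\infty$. If real sequences satisfy $W_{k+1}\le(1-\tau_k)W_k+\tau_kd_k$ for large $k$, then $\limsup W_k\le\limsup d_k$.
\end{lemma}

\begin{proof}
For $d>\limsup d_k$ we eventually have $(W_{k+1}-d)_+\le(1-\tau_k)(W_k-d)_+$. Hence $(W_k-d)_+\to0$.
\end{proof}

\section{On convex interpolation}

Part (i) below is the classical construction of a convex function from cyclically monotone data \cite{Ro}. For its use in worst-case analysis see \cite{THG}.

\begin{lemma}\label{interp}
Let $D=D[x,U]$ be given by \eqref{D}, and let $n=|i-j|$.
\begin{enumerate}
\item[(i)] If $(U_k)$ is bounded and $D(i,j)\ge0$ for all $i,j\ge2$, then there is a Lipschitz convex function $H$ with $U_j\in\partial H(x_j)$ for all $j\ge2$. Moreover, $\partial H(x_j)=\{U_j\}$ whenever $\inf_{i\ne j}D(i,j)>0$.
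\item[(ii)] With maxima taken over the terms and increments between $i$ and $j$,
\[
|D(i,j)|\le\max\|\Delta x_k\|\cdot\min\big(2n\max\|U_k\|,\ n^2\max\|\Delta U_k\|\big).
\]
\item[(iii)] $D(i,j)=\sum_{k,l}c_{kl}\la\Delta U_l,\Delta x_k\ra$, where $\min(i,j)\le k,l<\max(i,j)$. Here $c_{kk}=\frac12$, $c_{kl}=1$ if $(k-l)(j-i)>0$, and $c_{kl}=0$ otherwise. These weights add up to $n^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Writing $\frac12(U_k+U_{k+1})-U_i$ as a sum of increments of $U$ gives (iii). Part (ii) follows from \eqref{D} and (iii). For (i), put
\[
h_j=\frac12\sum_{k=2}^{j-1}\la U_k+U_{k+1},\Delta x_k\ra,\qquad H(x)=\sup_{i\ge2}\big(h_i+\la U_i,x-x_i\ra\big).
\]
Then $D(i,j)=h_j-h_i-\la U_i,x_j-x_i\ra$. So $D\ge0$ implies $H(x_j)=h_j$ and $U_j\in\partial H(x_j)$. Since $(U_i)$ is bounded, $H$ is finite and Lipschitz. If $\inf_{i\ne j}D(i,j)>0$, the same boundedness shows that $H$ coincides with its $j$-th affine piece near $x_j$.
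\end{proof}

\end{document}
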